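# How Many Imputations Are Needed? A Threshold at One Kernel Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Dick, Haider and Scheffer (2008) learn a kernel machine jointly with a distribution over imputations, and prove that $n+2$ imputations suffice for $n$ examples. We determine how far this number can be reduced for the Gaussian kernel and their squared-distance regularizer. For exact optimality under squared loss, the worst case is $n+1$ when $n\ge3$. For approximate optimality there is a dichotomy. If only one attribute can be missing, and it ranges over an interval no longer than the bandwidth, then the best $m$ imputations miss the optimal training objective by $\Theta(m^{-2})$. If the interval is any longer, or if two attributes can be missing, the gap is $m^{-1/2-o(1)}$ for hinge loss and $m^{-1-o(1)}$ for squared loss. Random sampling from an optimal distribution is then essentially unimprovable. The rates are worst cases over samples of any size and dimension, prior imputations, and the weight of the prior. The norm penalty is fixed and, for the lower bounds, sufficiently small.

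## 1. Introduction

Suppose that a training sample is pooled from two sources, one of which does not record certain attributes. The *weighted infinite imputations* method of Dick et al. (2008) averages the kernel matrix over a distribution of completions, and optimizes this distribution together with the predictor. Their main theorem bounds the support of an optimal distribution by $n+2$. Every imputation in the support adds $n$ terms to the predictor, so one would like to use far fewer. We ask what this costs.

Earlier work that bears on the question falls into three groups.

The first group bounds the support of exact solutions. For learning convex combinations of kernels, Micchelli and Pontil (2005) obtain $n+2$ and Argyriou et al. (2005) obtain $n+1$. These are upper bounds, and they do not show that imputation ever requires so many kernels. Later joint methods, such as those of Rostamizadeh et al. (2011) and Yang et al. (2024), optimize other criteria.

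The second group studies approximation. Maurey's sampling argument (Pisier, 1981) yields error $O(m^{-1/2})$ for Lipschitz losses and $O(m^{-1})$ for smooth ones. Matching lower bounds are known when the atoms may be chosen freely (Jaggi, 2013; Mirrokni et al., 2017; Ivanov & Kadets, 2026). In our problem they may not. The rows of different imputations can be recombined at will, and we will see that this can make sampling far from optimal.

The third group exploits supermodularity. Supermodular objectives are maximized by monotone couplings (Lorentz, 1953; Bach, 2019), and supermodularity governs complexity dichotomies for constraint satisfaction (Deineko et al., 2005; Kolmogorov & Živný, 2012). We borrow the coupling and the idea of building gadgets from a violation of supermodularity.

We classify all product ranges of the missing attributes by the worst-case gap of the best $m$ imputations. For the Gaussian kernel, the squared-distance regularizer and a fixed small norm penalty, Theorems 2–4 give the following rates.

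| Attributes that can be missing | Hinge loss | Squared loss |
|---|---|---|
| One, with a *Monge* range (such as two values, or an interval of at most one bandwidth) | $\Theta(m^{-2})$ | $\Theta(m^{-2})$ |
| One, with any other range (such as any longer interval) | $m^{-1/2-o(1)}$ | $m^{-1-o(1)}$ |
| Two or more, however narrow their ranges | $m^{-1/2-o(1)}$ | $m^{-1-o(1)}$ |

The slow rates already occur on samples of size $m^{1+o(1)}$. All results concern the training objective.

Section 2 fixes the setting, and Section 3 treats exact solutions. Section 4 proves the fast rate. Section 5 develops a way of constructing examples and shows that the fast rate is tight. Section 6 proves the slow rates, and Section 7 concludes.

## 2. Problem Setting

An example is a pair $(x,z)$. The part $x\in\mathbb R^d$ is always observed. Entries of $z\in V=V_1\times\dots\times V_r$ may be missing, where each $V_j\subset\mathbb R$ is compact and has at least two points. An imputation $\omega$ completes every row to some $\omega_i=(x_i,z_i)$ with $z_i\in V$.

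We measure lengths in bandwidths, so that $k(a,b)=e^{-|a-b|^2/2}$. We write $\phi$ for the feature map in any dimension. It is 1-Lipschitz, has norm one, and satisfies $\phi(x,z)=\phi(x)\otimes\phi(z)$. For a distribution $p$ over imputations, let $K(p)_{ij}=\int k(\omega_i,\omega_j)\,dp$.

Each row has a prior value $\hat z_i\in\operatorname{conv}V$ that agrees with its observed entries. The squared-distance regularizer is
$$Q(\omega)=\frac1n\sum_i q_i(z_i),\qquad q_i(z)=\|\phi(z)-\phi(\hat z_i)\|^2 .$$
The loss $l$ is the hinge loss with $y_i=\pm1$, or the squared loss with $|y_i|\le1$.

**Optimization Problem 1 (Infinite imputations).** *Given $\lambda,\gamma>0$, minimize over $p$*
$$J(p)=\min_c\Big[\frac1n\sum_i l\big(y_i,(K(p)c)_i\big)+\lambda c^\top K(p)c\Big]+\gamma\int Q\,dp .$$

This is Optimization Problem 3 of Dick et al., divided by $n$. As in their primal problem, there is no offset. Define
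$$\operatorname{gap}_m=\min_{|\operatorname{supp}p|\le m}J(p)-\min_pJ(p).$$
For fixed $V$, $\lambda$ and loss, let $\Delta_m$ be the supremum of $\operatorname{gap}_m$ over $n$, $d$, samples, priors and $\gamma>0$. Constants $C,c_0>0$, and those implicit in asymptotic notation, depend only on $V$ and $\lambda$ and may change between occurrences.

**Definition 1 (Monge range).** *The range $V$ is Monge if $r=1$ and $\langle\phi(b)-\phi(a),\phi(b')-\phi(a')\rangle\ge0$ for all $a<b$ and $a'<b'$ in $V$.*

Every two-point set is Monge. Since
$$\langle\phi(b)-\phi(a),\phi(b')-\phi(a')\rangle=\int_a^b\!\!\int_{a'}^{b'}\big(1-(s-t)^2\big)k(s,t)\,dt\,ds,\tag{1}$$
an interval is Monge exactly when its length is at most one.

## 3. Optimal Solutions with Finitely Many Imputations

We first express suboptimality as a sum of nonnegative terms. We then determine the worst-case support of an exact solution.

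### 3.1. Certificates of Optimality

An *$m$-family* consists of probability weights $\beta_t$, functions $f_t$ in the kernel's Hilbert space, and imputations $\omega^t$, for $t=1,\dots,m$. Its predictions and cost are
$$u_i=\sum_t\beta_tf_t(\omega_i^t),\qquad \text{cost}=\frac1n\sum_il(y_i,u_i)+\sum_t\beta_t\big(\lambda\|f_t\|^2+\gamma Q(\omega^t)\big).$$
By the representer theorem in the $\beta$-weighted direct sum, minimizing over the $f_t$ gives $J(\sum_t\beta_t\delta_{\omega^t})$.

For $c\in\mathbb R^n$ define
$$F_\omega=\sum_ic_i\phi(\omega_i),\qquad E(\omega)=\|F_\omega\|^2-\tfrac\gamma\lambda Q(\omega),$$
$$S(f,\omega)=\|f-F_\omega\|^2+\max E-E(\omega)\ \ge 0 .$$
Call $(c,p^*)$ a *certificate* if $p^*$ is supported on finitely many maximizers of $E$, and $u^*=K(p^*)c$ satisfies $-2\lambda nc_i\in\partial l(y_i,u_i^*)$ for all $i$. Put
$$B_i(u)=l(y_i,u)-l(y_i,u_i^*)+2\lambda nc_i(u-u_i^*)\ \ge0 .$$
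For squared loss $B_i(u)=(u-u_i^*)^2$. For hinge loss $B_i(u)\le|u-u_i^*|$.

**Lemma 1.** *If $(c,p^*)$ is a certificate, then $p^*$ is optimal, and every family satisfies*
$$\text{cost}-\min J=\frac1n\sum_iB_i(u_i)+\lambda\sum_t\beta_tS(f_t,\omega^t).\tag{2}$$
*Every instance has a certificate with $\|c\|_1\le1/\lambda$ and $|\operatorname{supp}p^*|\le n+1$.*

*Proof.* Substitute the definition of $B_i$ into the cost, use $\sum_ic_iu_i=\sum_t\beta_t\langle f_t,F_{\omega^t}\rangle$, and complete the square. The cost becomes a constant plus the right side of (2). That side vanishes for $p^*$ with $f_t=F_{\omega^t}$. Finitely supported distributions attain every value of $(K(p),\int Q\,dp)$, so the constant is $\min J$.

For existence we use the saddle point argument of Argyriou et al. (2005). With $l^*$ the convex conjugate of the loss,
$$J(p)=\max_c\Big[-\frac1n\sum_il^*(y_i,-2\lambda nc_i)-\lambda\int E\,dp\Big].$$
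Every maximizer has $\|c\|_1\le1/\lambda$. Indeed, $|c_i|\le1/(2\lambda n)$ for hinge loss, and $c=(K(p)+\lambda nI)^{-1}y$ for squared loss. The minimax theorem therefore supplies a saddle point $(c,p)$. Optimality of $p$ places it on the maximizers of $E$, and optimality of $c$ is the subgradient condition. Carathéodory's theorem, applied to the vectors $K(\omega)c\in\mathbb R^n$, reduces the support to $n+1$ maximizers and preserves $K(p)c$. ∎

Draw $m$ imputations independently from $p^*$, and take $\beta_t=1/m$ and $f_t=F_{\omega^t}$. Since $\|F_\omega\|\le1/\lambda$, equation (2) gives Maurey's bounds
$$\Delta_m\le\lambda^{-1}m^{-1/2}\ \ \text{(hinge)},\qquad\Delta_m\le\lambda^{-2}m^{-1}\ \ \text{(squared)}.\tag{3}$$

### 3.2. The Exact Number

**Theorem 1.** *Some optimal distribution has at most $n+1$ imputations. For all $n\ge3$ and $\lambda,\gamma>0$, there is a squared-loss instance with $V=\{0,\frac13,1\}$ in which no optimal distribution has fewer.*

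*Proof.* Lemma 1 gives the upper bound. For the example, let $d=0$, let every $z_i$ be missing, and set $c=\epsilon(1,\frac12,1,\dots,1)$ with $\epsilon>0$ small. Give row 2 the lower and upper values $0,\frac13$. Give all other rows the values $\frac13,1$.

Let $H(I)$ be $\|F_\omega\|^2$ when the rows in $I$ take their upper values and the others their lower values. By (1), $H$ is strictly supermodular. Put $h_t=H([t])-H([t-1])$, where $[t]=\{1,\dots,t\}$. This is the greedy vector of Edmonds (1970). Adding the elements of $I$ in increasing order shows that
$$H(I)-H(\emptyset)\le\sum_{t\in I}h_t,$$
with equality exactly for $I=[0],\dots,[n]$.

Since $h_t=O(\epsilon^2)$, we can choose $\hat z_t$ near the midpoint of the two values of row $t$ so that raising this row increases $\frac\gamma\lambda Q$ by $h_t$. For small $\epsilon$ the third value is too expensive to occur in a maximizer. Hence $E$ has exactly the maximizers $\omega^0,\dots,\omega^n$ that correspond to these sets.

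We claim that the vectors $K(\omega^t)c$ are affinely independent. Suppose $\sum_ta_t=0$ and $\sum_ta_tK(\omega^t)c=0$. For $3\le t<n$, rows $t$ and $t+1$ differ only in $\omega^t$. With $k_j=k(0,j/3)$, the difference of their equations is
$$a_t\,\epsilon(1-k_2)(2t-n-\tfrac32)=0,$$
so $a_t=0$.

In the remaining imputations $t=0,1,2,n$, rows $3,\dots,n$ coincide. Merging them turns $\sum_ta_tK(\omega^t)$ into a symmetric $3\times3$ matrix with zero diagonal that annihilates a positive vector. Such a matrix is zero. Its $(1,3)$ entry gives $a_n=-a_0$ and $a_2=-a_1$. The other two entries give
$$a_0(k_1-k_2)+a_1(k_3-k_2)=0=a_0(k_1-k_2)+a_1(k_1-1).$$
Since $k_3-k_2\approx-0.19$ and $k_1-1\approx-0.05$, all $a_t$ vanish.

Let $p^*$ be uniform on $\omega^0,\dots,\omega^n$, and put $y=K(p^*)c+\lambda nc$. Then $(c,p^*)$ is a certificate, and $|y_i|\le1$ for small $\epsilon$. By (2), every finitely supported optimum $p$ lives on these imputations and has $K(p)c=K(p^*)c$. Thus $p=p^*$. ∎

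## 4. Few Imputations for a Monge Range

We now show that a Monge range admits much better sparsification than sampling provides. The proof arranges an optimal distribution along a monotone path, and then rounds the path on a hierarchy of scales.

**Theorem 2.** *If $V$ is Monge, then $\Delta_m\le Cm^{-2}$ for both losses and every $\lambda>0$.*

*Proof.* The gap is continuous in the priors, so we may assume that each $\hat z_i$ has a unique nearest point in $V$. Take the certificate of Lemma 1. A row with $c_i=0$ then has the same value in all maximizers of $E$.

*A monotone optimum.* For $t\in[0,1)$, let $z_i(t)$ be the quantile function of $z_i$ under $p^*$, taken nondecreasing if $c_i\ge0$ and nonincreasing otherwise. Let $p$ be the law of the resulting $\omega(t)$ for uniform $t$.

Lorentz's inequality says that, for given marginals, the mean of a supermodular function of two variables is largest under equally ordered quantiles and smallest under oppositely ordered ones. Definition 1 says that $k$ is supermodular on $V\times V$. Hence
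$$c_ic_jK(p)_{ij}\ge c_ic_jK(p^*)_{ij}\quad\text{for all }i,j.$$
The mean of $Q$ is unchanged, and $p^*$ maximizes the mean of $E$, so all these are equalities. Entries involving a row with $c_i=0$ depend only on one marginal. Thus $K(p)=K(p^*)$, and $(c,p)$ is a certificate.

*A hierarchy of intervals.* Let $L=\operatorname{diam}V$ and $f_t=F_{\omega(t)}$. The path $f_t$ has total variation at most $L/\lambda$. Consequently
$$\tau(t)=t+(\lambda/L)\operatorname{Var}(f;[0,t])$$
is increasing with values in $[0,2)$, where $\operatorname{Var}$ denotes total variation.

Let $M$ be a power of two. For $j=0,\dots,\log_2(2M)$, the intervals of level $j$ are the preimages under $\tau$ of the dyadic intervals of length $2^j/M$. Each has length at most $2^j/M$, and $f_t$ has diameter at most $2^jL/(\lambda M)$ on it. Intervals of length zero are ignored.

A *piece* consists of a mass $\beta$, a function $f$, and a distribution $\nu_i$ of the value of each row. It contributes $\beta\int f(x_i,z)\,d\nu_i$ to $u_i$. It contributes $\beta(\lambda\|f\|^2+\frac\gamma n\sum_i\int q_i\,d\nu_i)$ to the penalty. A piece whose $\nu_i$ are all point masses is a member of a family.

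Start from the stretches on which $\omega(t)$ is constant, cut at the boundaries of level 0. Going up the levels, perform two operations in each interval $I$.

1. **Merge** its pieces, adding their masses and taking weighted averages of $f$ and of each $\nu_i$. By convexity the penalty does not increase. The change in $u_i$ is the total mass times a covariance between $f$ and $\int\phi(x_i,z)\,d\nu_i$. Its magnitude is at most
$$\beta\cdot\operatorname{diam}\{f_t:t\in I\}\cdot\operatorname{diam}z_i(I).$$
2. **Split** the merged piece. First replace each $\nu_i$ by a distribution on at most two points of its support, with the same mean of $f(x_i,\cdot)$ and no larger mean of $q_i$. A basic optimal solution of the corresponding linear program does this. Any two-point distribution is an average of eight distributions, of which seven are point masses. We thus obtain seven members of the final family, and one piece of mass $\beta/8$ that we pass to the parent interval.

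Throughout, the function of a piece in $I$ lies in $\operatorname{conv}\{f_t:t\in I\}$, and its $\nu_i$ is supported in $z_i(I)$. This justifies the bound in step 1.

A merged piece of level $j$ has mass $8^{-j}|I|\le4^{-j}/M$. By monotonicity, $\sum_I\operatorname{diam}z_i(I)\le L$ on each level. The total change in any $u_i$ is therefore at most
$$\sum_j\frac{4^{-j}}M\cdot\frac{2^jL}{\lambda M}\cdot L\le\frac{2L^2}{\lambda M^2}.$$
The piece left at the root has mass at most $M^{-3}$. Replace each of its $\nu_i$ by a support point with least $q_i$, which changes $u_i$ by at most $L/(\lambda M^3)$.

The final family has at most $28M$ members. Its penalty is no larger than that of the optimum, and its predictions are within $CM^{-2}$ of $u^*$. Both losses are Lipschitz on bounded sets, so the theorem follows for $m\ge28$. Smaller $m$ are covered by (3). ∎

## 5. Constructing Examples

For lower bounds it is convenient to prescribe $E$ first and find a matching sample afterwards.

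### 5.1. From Designs to Samples

A *design* is a finite list of sites $a$, with locations $x_a$ and nonzero weights $w_a$, together with a number $g>0$. A *fixed* site has an observed value in $V$. A *free* site has positive weight, a prior, and all of $z_a$ missing. Put
$$F_\omega=\sum_aw_a\phi(\omega_a),\qquad E(\omega)=\|F_\omega\|^2-g\sum_{a\text{ free}}w_aq_a(z_a).$$
Defining $S$ as before, we have
$$S(f,\omega)=\|f\|^2+\max E-2\sum_aw_af(\omega_a)+g\sum_{a\text{ free}}w_aq_a(z_a).\tag{4}$$

The design also names a nonempty set of free sites, called *probes*, and a finitely supported distribution $p^*$ on maximizers of $E$. We require $u_a^*=\int F_\omega(\omega_a)\,dp^*\in[2,4]$ at every probe. For $\kappa\in\{1,2\}$, let
$$\Gamma_m^\kappa=\inf_{m\text{-families}}\Big[\sum_{a\text{ probe}}w_a|u_a-u_a^*|^\kappa+\sum_t\beta_tS(f_t,\omega^t)\Big].$$

**Lemma 2.** *Suppose $\sum_a|w_a|\le A$ and $\lambda\le1/(32(A+1)^2)$. Let $T$ be an integer that is at least $1/\lambda$ and at least the number of sites, and such that $Tw_a$ is an integer at free sites. Then there are instances with $n\le(A+1)T$ and $\gamma=\Theta(g)$ such that*
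$$\operatorname{gap}_m\ge c_0\Gamma_m^2\ \ \text{(squared)},\qquad\operatorname{gap}_m\ge c_0\Gamma_m^1-1/T\ \ \text{(hinge)}.$$
*Here the constants depend only on $A$ and $\lambda$.*

*Proof.* Replace site $a$ by $\lceil T|w_a|\rceil$ identical rows that share its weight equally. Then $|w_i|\le1/T$, with equality at free rows. Also $2T\le n\le(A+1)T$, since $u_a^*\ge2$ forces $\sum_a|w_a|\ge2$. Set $\gamma=\lambda gn/T$.

Copies of a site may be imputed differently. Select one copy of each site at random, the same for all $t$, and give its values to all copies. By (4), this preserves in expectation both $S-\max E$ and the probe error. Hence copying changes neither $\max E$ nor $\Gamma_m^\kappa$.

*Squared loss.* Put $c_i=w_i$ and $y_i=u_i^*+\lambda nw_i$. This is a certificate, and (2) gives the bound. The labels are bounded by a constant. Multiplying them by a small constant $s$, and $\gamma$ by $s^2$, multiplies $J$ by $s^2$ and achieves $|y_i|\le1$.

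*Hinge loss.* For each row $i$, add an observed coordinate that equals $\sqrt{2\ln(1/\rho_i)}$ in this row and zero in all others, with $\rho_i\in(0,1]$. The new kernel matrix is the Gram matrix of
$$\rho_i\phi(\omega_i)\oplus\sqrt{1-\rho_i^2}\,e_i,$$
where the $e_i$ are orthonormal. Section 3.1 uses only Gram matrices, so we may work with these features. With $c_i=w_i/\rho_i$, the function $E$ changes by a constant. The prediction under $p^*$ becomes
$$\tilde u_i^*=\rho_iu_i^*+(1-\rho_i^2)c_i.$$

At a row that is not a probe, take $y_i=\operatorname{sign}w_i$ and $\rho_i=2\lambda n|w_i|$. Then $2\lambda nc_i=y_i$ and $|\tilde u_i^*|\le\frac1{16}+\frac14<1$.

At a probe, take $y_i=1$. The value $\tilde u_i^*$ is below 1 at $\rho_i=\frac18$ and at least 2 at $\rho_i=1$. Choose $\rho_i$ in between so that $\tilde u_i^*=1$. Then $2\lambda nc_i\in[4\lambda,\frac12]$. We have a certificate, and $B_i(u)\ge4\lambda|u-1|$ at probes.

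Write the functions of a family as $f_t\oplus v_t$. Let $u_i$ be the predictions of the $f_t$ on the original features, and put $d_i=|\sum_t\beta_tv_{t,i}-\sqrt{1-\rho_i^2}\,c_i|$. By (2) and Jensen's inequality, the excess cost is at least
$$\frac{4\lambda}n\sum_{\text{probes}}\Big(\frac{|u_i-u_i^*|}8-d_i\Big)+\lambda\sum_id_i^2+\lambda\sum_t\beta_tS(f_t,\omega^t).$$
Since $d_i^2-4d_i/n\ge-4/n^2$, the claim follows. ∎

### 5.2. Confining Imputed Values

Fixed sites can generate any function in $\mathcal U=\operatorname{span}\{\phi(v):v\in V\}$. We use them to draw free sites towards two chosen values. An *edge* is a pair of adjacent corners of the box $\operatorname{conv}V$.

**Lemma 3.** *(a) For every edge $P$, some $W\in\mathcal U$ equals 1 on $P$ and satisfies $W\le1-\operatorname{dist}(\cdot,P)$ on $V$.*

*(b) If $P$ is an edge, or if $r=1$ and $P$ is any pair in $V$, then some $U\in\mathcal U$ vanishes on $P$ and satisfies $U\ge\operatorname{dist}(\cdot,P)^2$ on $V$.*

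*Proof.* First let $r=1$. If $V$ is finite, then $\mathcal U$ interpolates every function on $V$. Otherwise, recall that a nontrivial combination of $j$ distinct real exponentials has at most $j-1$ real zeros, counted with multiplicity. The same holds for translates of a Gaussian.

Five translates give a function with double zeros on $P$ and no other zeros. A multiple of it proves (b). Likewise, two or three translates give a function that vanishes at one or both endpoints of $V$ and dominates the distance to them on $V$.

For general $r$, an edge is a product of such endpoint sets. Multiply the function for each coordinate by Gaussians in the other coordinates, sum over the coordinates, and rescale. This gives $U\in\mathcal U$ with $U=0$ on $P$ and $U\ge\operatorname{dist}(\cdot,P)$. A multiple of it proves (b). For (a), interpolate the value 1 on $P$ and subtract a large multiple of $U$. ∎

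### 5.3. The Fast Rate Is Tight

**Theorem 3.** *Let $r=1$. There is $\lambda_0(V)>0$ such that $\Delta_m\ge c_0m^{-2}$ for both losses whenever $\lambda\le\lambda_0(V)$.*

*Proof.* Translate $V$ so that its endpoints are $\pm\ell$. Write $\phi(\pm\ell)=\phi_0\pm\phi_1$, where $\phi_0\perp\phi_1$, and put $b=\|\phi_1\|^2$.

Place all sites at one location and take $g=1$. Fixed sites generate $3W$, with $W$ from Lemma 3. There are $N=16m$ probes of weight $1/N$. Put $\theta_a=(2a-1-N)/N$. By continuity we can choose their priors so that $q_a(-\ell)-q_a(\ell)=4b\theta_a$. Up to a constant,
$$E=6\operatorname{avg}_aW(z_a)+\|\operatorname{avg}_a\phi(z_a)\|^2-\operatorname{avg}_aq_a(z_a).$$

If the probes are at average distance $\delta$ from their nearest endpoints, moving them there gains at least $6\delta-2\delta-2\delta=2\delta$. At $z_a=s_a\ell$ with $s_a=\pm1$, the value of $E$ is a constant plus
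$$b\big[(\operatorname{avg}_as_a)^2+2\operatorname{avg}_a\theta_as_a\big].$$
Let $\omega^{(j)}$ have $s_a=-1$ exactly for $a\le j$. The bracket equals 1 at every $\omega^{(j)}$. A sign vector with $j$ negative entries that differs from $\omega^{(j)}$ in $2h$ places loses at least $8bh/N^2$. So the $\omega^{(j)}$ are maximizers. Let $p^*$ be uniform on them. Then $u_a^*\in[3,4]$, and
$$u_{a+1}^*-u_a^*=\frac{2b(N-2a)}{N(N+1)}\ge\frac b{N+1}\qquad(a\le N/4).\tag{5}$$

The same estimates show that for every $(f,\omega)$ there is a $j$ with
$$\operatorname{avg}_a\big|f(\omega_a)-F_{\omega^{(j)}}(\omega_a^{(j)})\big|\le\sqrt{S(f,\omega)}+CN\,S(f,\omega).$$
Consider an $m$-family with value $\Gamma\le1$ in the definition of $\Gamma_m^\kappa$. Replace each member by such a pair $(F_{\omega^{(j)}},\omega^{(j)})$. The new predictions $u'$ satisfy $\operatorname{avg}|u'-u^*|\le2\sqrt\Gamma+CN\Gamma$.

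We have $u'_a=u'_{a+1}$ unless $\omega^{(a)}$ is used. This equality therefore holds for at least $m$ of the $2m$ odd indices $a\le N/4$. By (5), $\operatorname{avg}|u'-u^*|\ge b/(16(N+1))$. Hence $\Gamma_m^\kappa\ge c_0N^{-2}$. The total weight depends only on $V$, so Lemma 2 with large $T$ completes the proof. ∎

## 6. Many Imputations for Every Other Range

**Theorem 4.** *Suppose that $V$ is not Monge. There is $\lambda_0(V)>0$ such that, for each fixed $\lambda\le\lambda_0(V)$,*
$$\Delta_m=m^{-1/2-o(1)}\ \ \text{(hinge)},\qquad\Delta_m=m^{-1-o(1)}\ \ \text{(squared)}.$$
*The lower bounds hold on instances with $n\le m^{1+o(1)}$ and $\gamma=\Theta((\log m)^{-16})$.*

The upper bounds are (3), and the rest of this section proves the lower bounds. We build a gadget with two optimal states that a reflection exchanges. Then $D$ gadgets produce $2^D$ maximizers, and probes turn the maximizer indexed by $s$ into the function $|\langle s,\xi\rangle|$. A random mixture of these functions turns out to resist sparse approximation.

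Averages of such functions also occur in the approximation of zonoids (Bourgain et al., 1989). Here we must additionally handle families with arbitrary functions and imputations.

### 6.1. A Gadget with Two States

There are pairs $P_h=\{v_h^-,v_h^+\}\subset V$, for $h=1,2,3$, such that $P_2$ is an edge, Lemma 3(b) applies to each pair, and the vectors $\psi_h=\phi(v_h^+)-\phi(v_h^-)$ satisfy
$$\langle\psi_1,\psi_2\rangle>0,\qquad\langle\psi_2,\psi_3\rangle>0,\qquad\langle\psi_3,\psi_1\rangle<0.\tag{6}$$
In the language of spin systems, this is a frustrated triangle (Toulouse, 1977).

For $r=1$, take $P_1,P_3$ from a violation of Definition 1, and let $v_2^-=\min V$ and $v_2^+=\max V$. Then $\langle\psi_2,\phi(z)\rangle$ is strictly increasing on $V$, which gives (6).

For $r\ge2$, fix all but two coordinates at endpoints. Let $a_j<b_j$ be the endpoints of $V_j$, put $\delta_j=\phi(b_j)-\phi(a_j)$, and take
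$$\psi_1=\delta_1\otimes\phi(a_2),\qquad\psi_2=\delta_1\otimes\phi(b_2),\qquad\psi_3=\phi(b_1)\otimes\delta_2 .$$

Let $U_h$ be the function of Lemma 3(b) for $P_h$, and $W$ that of Lemma 3(a) for $P_2$. Extend $P_h,\psi_h,U_h$ with period three. Place six points $x_h^\circ=R(\cos\frac{\pi h}3,\sin\frac{\pi h}3)$ in the plane. For $\sigma\in\{\pm1\}^6$, with cyclic indices,
$$H(\sigma):=\Big\|\frac12\sum_h\sigma_h\phi(x_h^\circ)\otimes\psi_h\Big\|^2=\text{const}+\frac{e^{-R^2/2}}2\sum_h\sigma_h\sigma_{h+1}\langle\psi_h,\psi_{h+1}\rangle+O(e^{-3R^2/2}).$$
By (6), all six terms of the sum are positive exactly for $\sigma=\pm\sigma^*$, where $\sigma^*=(1,1,1,-1,-1,-1)$. Fix $R$ so large that these are the only maximizers of $H$. The map $x\mapsto-x$ exchanges them.

### 6.2. The Design

Let $D$ be large and odd. Put $N=2^D$, $\tau=D^{-12}$ and $g=D^{-16}$. The observed space $\mathbb R^{3D}$ consists of $D$ planes and $D$ extra coordinates. There are two kinds of free sites.

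- For $j\le D$ and $h\le6$, a *driver* has weight $\tau$. Its location $x_{jh}$ equals $x_h^\circ$ in plane $j$, equals $2\sqrt{\ln D}$ in extra coordinate $j$, and is zero elsewhere. Its prior is the midpoint of $P_h$.
- For $\xi\in\{\pm1\}^D$, a *probe* has weight $g/N$. Its location $x_\xi$ equals $\xi_jx_2^\circ/(RD)$ in each plane $j$, and is zero in the extra coordinates. Its prior is the midpoint of $P_2$.

Kernel values are at most $D^{-4}$ between drivers with different $j$, and at most $D^{-2}$ between a driver and a probe. Also $|x_\xi|^2=1/D$. The group $\{\pm1\}^D$ permutes the sites by negating planes.

At each $x_{jh}$ add two fixed sites of weight $-\tau/2$, with values $v_h^\pm$. Further fixed sites generate a function $X$ with
$$X(x_{jh},\cdot)=-U_h/D,\qquad X(x_\xi,\cdot)=3W.\tag{7}$$

To construct $X$, consider the $6D$ vectors $\phi(x_{jh})$ and the vector $\operatorname{avg}_\xi\phi(x_\xi)$. Their Gram matrix differs, by column sums of size $O(1/D)$, from a block-diagonal matrix. The blocks are copies of the invertible Gram matrix of the hexagon, and one scalar in $[e^{-2/D},1]$. The inverse Gram matrix therefore has bounded absolute column sums.

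Let $X$ be the sum of the dual basis vectors, each tensored with its target in (7). This uses $O(N)$ sites of total absolute weight $O(1)$. The construction is invariant under the group, so the value prescribed on average over the probes holds at each probe.

The whole design is invariant, and its total weight is bounded in terms of $V$ alone. We have
$$F_\omega=X+\tau\sum_jG_j+g\operatorname{avg}_\xi\phi(x_\xi,z_\xi),$$
where
$$G_j=\sum_h\phi(x_{jh})\otimes\Big(\phi(z_{jh})-\frac{\phi(v_h^+)+\phi(v_h^-)}2\Big).$$
If $z_{jh}=v_h^{\sigma_h}$ for all $h$, then $\|G_j\|^2=H(\sigma)$. Let $G_j^*$ be the value of $G_j$ at $\sigma^*$, and put $f^s=X+\tau\sum_js_jG_j^*$ for $s\in\{\pm1\}^D$. Direct evaluation gives
$$f^s(x_\xi,v_2^+)-f^s(x_\xi,v_2^-)=\zeta\langle s,\xi\rangle,\tag{8}$$
$$\zeta=\tau D^{-2}e^{-R^2/2-1/(2D)}\sum_{h=1}^3\langle\psi_h,\psi_2\rangle\sinh\frac{\langle x_h^\circ,x_2^\circ\rangle}{RD}.$$
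All three summands are positive, so $\zeta=\Theta(D^{-15})$. The sum $f^s(x_\xi,v_2^+)+f^s(x_\xi,v_2^-)$ is affine in $\xi$, since the contribution of $G_j^*$ depends only on $\xi_j$.

Since $D$ is odd, $|\langle s,\xi\rangle|\ge1$. Let $z_\xi^s$ be $v_2^+$ or $v_2^-$ according to the sign of $\langle s,\xi\rangle$.

**Lemma 4.** *If $S(f,\omega)\le D^{-32}$, then for some $s$,*
$$\|f-f^s\|\le CD^{-16},\qquad\operatorname{avg}_\xi|z_\xi-z_\xi^s|\le CD^{31}S(f,\omega).$$

*Proof.* By (7), apart from terms that do not depend on the drivers,
$$E(\omega)=\tau^2\Big[\sum_j\|G_j\|^2-\frac2{\tau D}\sum_{j,h}U_h(z_{jh})+O(D^{-2})\Big].$$
The error term collects the interactions between gadgets, their interactions with the probes, and the priors of the drivers.

Compare $\omega$ with the imputation that has the same probes and all gadgets in state $\sigma^*$. This shows that the bracket is at least $DH(\sigma^*)-O(D^{-2})$. Since $\|G_j\|\le12$, we get $\sum U_h(z_{jh})=O(\tau D^2)$. Every driver is thus within $O(D^{-5})$ of its pair $P_h$.

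Rounding the drivers to their pairs changes $\sum_j\|G_j\|^2$ by $O(D^{-4})$. For large $D$, every rounded gadget must therefore be in a state $s_j\sigma^*$. Consequently
$$\|f-f^s\|\le\sqrt{S(f,\omega)}+g+O(\tau D^{-4})=O(D^{-16}).$$

Next consider $z\mapsto2f(x_\xi,z)-gq_\xi(z)$. Since $\|f-X\|=O(\tau D)$, this is $6W$ plus a function with Lipschitz constant $o(1)$. Moving $z$ to its nearest point in $P_2$ raises it by at least $5\operatorname{dist}(z,P_2)$. By (8), its value at $z_\xi^s$ exceeds that at the other point of $P_2$ by at least $2\zeta-O(D^{-16})\ge\zeta$.

Moving $z$ to $z_\xi^s$ thus gains at least $c_0\zeta|z-z_\xi^s|$. By (4), moving all probes lowers $S$ by at least $c_0g\zeta\operatorname{avg}_\xi|z_\xi-z_\xi^s|$. Since $S$ stays nonnegative, the second bound follows. ∎

### 6.3. Predictions of Small Families

We regard predictions at the probes as functions on $\{\pm1\}^D$, with norms taken under the uniform measure. Let $k_0=\lceil2D/\log_2D\rceil$. The multilinear polynomials of degree at most $k_0$ form a space of dimension $\Pi=\sum_{j\le k_0}\binom Dj=2^{o(D)}$.

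Given $m$, choose the least odd $D\ge3$ with $N\ge D^4m\Pi$. Then $N=m^{1+o(1)}$.

**Lemma 5.** *There is a collection of at most $N^m$ linear spaces, each containing the constants and of dimension at most $2m\Pi$, such that every $m$-family satisfies*
$$\operatorname{dist}_1(u,Y)\le CD^{32}\sum_t\beta_tS(f_t,\omega^t)+C/N$$
*for some $Y$ in the collection.*

*Proof.* For each tuple $(s^1,\dots,s^m)$, let $Y$ be spanned by the products of the indicators $\mathbf 1[\pm\langle s^t,\xi\rangle>0]$ with polynomials of degree at most $k_0$.

A member with $S>D^{-32}$ has $\|f_t\|\le C+\sqrt S\le CD^{32}S$, and we approximate it by zero. Any other member has $\|f_t\|\le C$. By Lemma 4, its predictions are within $CD^{31}S$ in $L^1$ of $\xi\mapsto f_t(x_\xi,z_\xi^{s^t})$, for some $s^t$.

For fixed $v$, the Gaussian feature expansion reads
$$f(x,v)=e^{-|x|^2/2}\sum_j\frac{\langle a_j,x^{\otimes j}\rangle}{\sqrt{j!}},\qquad\sum_j\|a_j\|^2\le\|f\|^2 .$$
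At the probes, $|x_\xi|=D^{-1/2}$ is constant. Truncation at degree $k_0$ therefore gives a polynomial in $\xi$, with error at most $\|f\|D^{-k_0/2}\le C/N$. Apply this with $v=v_2^\pm$ and sum over $t$. ∎

### 6.4. An Optimum Far from All These Spaces

**Lemma 6.** *For large $m$, there is a distribution $p^*$ on finitely many maximizers of $E$ such that $u^*\in[2,4]$ at all probes, and*
$$\operatorname{dist}_1(u^*,Y)\ge\tfrac14D^{-18}N^{-1/2}$$
*for every space $Y$ of Lemma 5.*

*Proof.* Fix a maximizer $\omega^\circ$, and let $u^\circ(\xi)=F_{\omega^\circ}(\omega_\xi^\circ)$. Lemma 4 with $S=0$, together with (8), shows that $u^\circ=3+o(1)$ and that, uniformly in $\xi$,
$$u^\circ(\xi)=\text{affine function}+\tfrac\zeta2|\langle s,\xi\rangle|+O(\zeta/D).\tag{9}$$
The image of $\omega^\circ$ under a group element $\eta\in\{\pm1\}^D$ is again a maximizer. Its predictions are $u^\circ(\eta\xi)$, with the product taken coordinatewise.

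*Many Fourier coefficients are large.* Write $\chi_I=\prod_{i\in I}\xi_i$, $D=2\nu+1$ and $j=\lfloor(\nu-1)/2\rfloor$. Consider the sets $I$ of size $2j+2$, of which there are at least $c_0N/\sqrt D$.

The magnitudes of the Fourier coefficients of $|\langle s,\xi\rangle|$ do not depend on $s$, so take $s=(1,\dots,1)$. Averaging $\xi_1\xi_2|\sum_i\xi_i|$ over $\xi_1,\xi_2$ gives $\frac12\mathbf 1[|\xi_3+\dots+\xi_D|=1]$. Conditionally on $\xi_3+\dots+\xi_D=\pm1$, a character of degree $2j$ in these variables has mean $(-1)^j\binom{\nu-1}j/\binom{2\nu-1}{2j}$. This follows by extracting the coefficient of $t^{2j}$ from $(1+t)^\nu(1-t)^{\nu-1}$. The coefficient at $I$ therefore has magnitude
$$2^{-(2\nu-1)}\binom{2\nu-1}{\nu}\binom{\nu-1}j\Big/\binom{2\nu-1}{2j}\ \ge\ 2^{-(2\nu-1)}\binom{\nu-1}j\ \ge\ \frac{c_0}{\sqrt{ND}}.$$

By Parseval's identity, the error term in (9) can halve at most $O(N/D)$ of the corresponding coefficients of $\frac\zeta2|\langle s,\xi\rangle|$. Hence there is a collection $\mathcal I$ of at least $c_0N/\sqrt D$ nonempty sets with
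$$|\widehat{u^\circ}(I)|\ge\theta:=D^{-16}N^{-1/2}.$$

*A random mixture.* For independent standard Gaussians $Z_I$, put
$$v=|\mathcal I|^{-1/2}\sum_{I\in\mathcal I}Z_I\chi_I,\qquad v'=|\mathcal I|^{-1/2}\sum_{I\in\mathcal I}\frac{\theta Z_I}{\widehat{u^\circ}(I)}\chi_I .$$
Each value of $v'$ has variance at most one, so $\|v'\|_\infty\le D$ with probability $1-o(1)$. In that event, the weights $(1+v'(\eta)/D)/N$ define a distribution $p^*$ on the images of $\omega^\circ$. Its predictions are $3+o(1)$, and by convolution they equal
$$u^*=\widehat{u^\circ}(\emptyset)+\theta v/D.\tag{10}$$

Fix $Y$, and let $v^\perp$ be the orthogonal projection of $v$ onto $Y^\perp$. We have $\mathbb E\|v-v^\perp\|_2^2\le\dim Y/|\mathcal I|=o(1)$, while $\|v\|_2^2\to1$ in probability. Each value of $v^\perp$ is a centered Gaussian with variance at most $N/|\mathcal I|=O(\sqrt D)$.

So with probability $1-o(1)$, uniformly in $Y$, we have $\|v^\perp\|_2^2\ge\frac12$ and $\|v^\perp\|_\infty\le D$. In that case
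$$\operatorname{dist}_1(v,Y)\ge\frac{\langle v,v^\perp\rangle}{\|v^\perp\|_\infty}\ge\frac1{2D}.$$
The median of $\operatorname{dist}_1(v,Y)$ is therefore at least $1/(2D)$.

This distance is an $|\mathcal I|^{-1/2}$-Lipschitz function of $(Z_I)$. By Gaussian concentration (Ledoux, 2001), an $L$-Lipschitz function falls more than $t$ below its median with probability at most $e^{-t^2/(2L^2)}$. Thus
$$\Pr\big[\operatorname{dist}_1(v,Y)<1/(4D)\big]\le\exp(-c_0N/D^{5/2}).$$
There are at most $N^m\le\exp(N/D^3)$ spaces. A union bound and (10) finish the proof. ∎

*Proof of Theorem 4.* Complete the design with the distribution of Lemma 6. By Lemmas 5 and 6, every $m$-family satisfies
$$\|u-u^*\|_1+CD^{32}\sum_t\beta_tS(f_t,\omega^t)\ \ge\ \tfrac14D^{-18}N^{-1/2}-C/N .$$
The probes have total weight $D^{-16}$, and $\|\cdot\|_2\ge\|\cdot\|_1$. It follows that
$$\Gamma_m^\kappa\ge D^{-O(1)}N^{-\kappa/2}\qquad(\kappa=1,2).$$
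Apply Lemma 2 with $T=D^{16}N$. For hinge loss, the term $1/T$ is negligible against $\Gamma_m^1$. Since $N=m^{1+o(1)}$ and $D=\Theta(\log m)$, we obtain the stated rates, sample size and value of $\gamma$. ∎

The squared-loss instances have $O(\log m)$ attributes. The hinge-loss instances use one further observed attribute per row.

## 7. Conclusion

For the Gaussian kernel with the squared-distance regularizer, the bound $n+2$ can be lowered by one, and for squared loss by no more. Approximate solutions behave in one of two ways. With hinge loss and a fixed small norm penalty, accuracy $\varepsilon$ requires $\Theta(\varepsilon^{-1/2})$ imputations in the worst case on a Monge range. On every other product range it requires $\varepsilon^{-2+o(1)}$.

The greedy algorithm of Dick et al. adds one imputation per iteration, so the lower bounds also apply to its iteration count, however well its subproblems are solved. We have not determined the $m^{o(1)}$ factors, or the rates when the number of observed attributes is held fixed.
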